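\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title[Leverage bounds under a relative VaR constraint]{Sharp leverage bounds for Nash equilibria under a relative value at risk constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n$ logarithmic investors in a Black Scholes market, each of whom has to beat a weighted average of the others with a given probability less than one. The Nash equilibria of this game of B\"auerle and G\"oll come in large families with the same expected utilities. We determine how far the peak leverage $\Lambda$ of the replicating strategies can be reduced within such a family. Take an equilibrium in which some agent departs from the Merton portfolio, and a nondecreasing function $\psi\ge0$. The family contains an equilibrium with $\E e^{\psi(\Lambda)}<\infty$ if and only if $\int_1^\infty\psi(r)r^{-3}dr<\infty$. Thus, Gaussian tails are impossible, but they are missed only by logarithmic factors in the exponent. For two agents, and more generally when the constraints are met on disjoint sets, we find the optimal tails of a normalized peak position up to a constant factor, at all levels simultaneously. In contrast, $\E\Lambda=\infty$ for every member of the family whose terminal wealths depend only on the terminal stock prices. In the case of disjoint sets the tail constant is then a Gaussian perimeter, and minimizing it is the Gaussian multi-bubble problem.
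\end{abstract}
\maketitle

\noindent{\small\textsc{Key words:} Nash equilibrium; value at risk; leverage; win-martingale; Gaussian isoperimetry}

\section{Introduction}
An investor who has to beat a richer competitor with a prescribed probability is forced to gamble. She raises her terminal wealth to the target on some event and pays for this on the complement. \cite{BG} analyze the game which arises when $n$ expected utility maximizers in a complete market face constraints
\[
\PP\Big(X_i\ge\sum_{j\ne i}\beta_{ij}X_j\Big)\ge\alpha_i
\]
on their terminal wealths $X_1,\dots,X_n$. For logarithmic utility they find that the location of the event does not matter, which gives infinitely many Nash equilibria with the same expected utilities. They compute the replicating strategies when the event is an interval for the state price density, and they observe very large and volatile positions shortly before the terminal time. This raises the question of how much of this risk is caused by the competition, and how much can be removed by selecting a better equilibrium.

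We first review what is known. Portfolio games with relative concerns in the objective are treated for example in \cite{BM} and \cite{LZ}. For a single agent, probability constraints and probability objectives lead to payoffs with a digital part, see \cite{BS}, \cite{Browne} and recently \cite{MPX}. Such payoffs cannot be replicated with bounded positions. The usual remedy is to change the payoff, as in \cite{BCS}, or to maximize the probability of success under a fixed bound on the volatility, as in \cite{SW}. In the game we can instead keep an exact equilibrium and move the event.

This leads to martingales which end in $\{0,1\}$, known as win-martingales, see \cite{Aldous} and \cite{BB}. Closest to our question is the work of \cite{BZ}, who minimize $\E\int_0^T\eta_t^p\,dt$ for each $p>2$ over the volatilities $\eta$ of win-martingales. An entropic criterion with several players is solved in \cite{BWZ}. All these criteria are time averages. A leverage limit concerns the supremum over time, and we are not aware of an earlier description of its possible tails.

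Our results are for a Black Scholes market, probabilities $\alpha_i<1$ and weights with $\sum_{j\ne i}\beta_{ij}\le1$. We take an equilibrium as given in which some agent departs from the Merton portfolio, and we do not study when one exists. For logarithmic utility and any number of agents, Theorem~\ref{thm:general} gives an integral test for the moments of the peak leverage $\Lambda$. For example,
\[
\E\exp\Big(\frac{\Lambda^2}{\ln(e+\Lambda)}\Big)=\infty\ \text{ always,}\qquad
\E\exp\Big(\frac{\Lambda^2}{\ln^2(e+\Lambda)}\Big)<\infty\ \text{ for a suitable selection.}
\]
When the constraints are met on disjoint sets, as in the explicit solutions of \cite{BG}, we also find the sharp constant. Up to a constant factor, the best possible tails of a normalized peak position are the functions $e^{-\psi}$ with
\[
\int_0^\infty\frac{\psi(r)}{r^3}\,dr\le\frac{\pi^2T}{4}
\]
(Theorems~\ref{thm:two} and~\ref{thm:disjoint}). One stock suffices for the construction, and the upper bound does not depend on the number of agents. Such a selection has to be path-dependent. If the terminal wealths are functions of the terminal stock prices, the tail is at least of order $1/r$, and in the case of disjoint sets its constant is the Gaussian perimeter of the partition. For two agents we also determine the order of the utility loss under a position limit, and we show that the equilibrium for power utility has a tail of order $1/r$.

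Several tools are borrowed. The lower bound uses Doob's transform of Brownian motion in an interval. The construction for many agents is a continuous version of the pivotal method of \cite{DT}, with the merging order of \cite{Huffman}. The perimeter formula combines a maximal identity in the spirit of \cite{AGY} with the heat flow definition of perimeter of \cite{DG}. Brownian martingales were linked to Gaussian isoperimetry before, see e.g.\ \cite{BaMa}.

The next section introduces the market and our measures of leverage. Section~\ref{sec:two} treats two agents and Section~\ref{sec:multi} an arbitrary number. Section~\ref{sec:num} gives a numerical example, Section~\ref{sec:con} concludes, and three auxiliary results are proved in the appendix.

\section{Financial market}\label{sec:FM}
Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\F_t)$. There is a bond with zero interest, and there are $d$ stocks with prices
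\[
dS_k(t)=S_k(t)\Big(\mu_k\,dt+\sum_{\ell=1}^d\sigma_{k\ell}\,dW^\ell_t\Big).
\]
The matrix $\sigma$ is regular and $\theta:=\sigma^{-1}\mu\ne0$. The state price density is $Z_t=\exp(-\theta^\top W_t-\frac12|\theta|^2t)$. Given the terminal wealths of the others, agent $i\in\{1,\dots,n\}$ solves
\[
(P_n)\ \left\{\begin{array}{l}
\E\ln(X_i)\to\max\\
\PP(X_i\ge\sum_{j\ne i}\beta_{ij}X_j)\ge\alpha_i,\\
\E[Z_TX_i]=x_0^i,\\
X_i>0\text{ is }\F_T\text{-measurable.}
\end{array}\right.
\]
Throughout we assume that $x_0^i>0$, $\alpha_i\in[0,1)$, $\beta_{ij}\ge0$ and $\sum_{j\ne i}\beta_{ij}\le1$. We put $Y_i:=Z_TX_i$ and $Y:=(Y_1,\dots,Y_n)$.

\begin{definition}
A vector $(X_1,\dots,X_n)$ is a \emph{Nash equilibrium} if each $X_i$ solves $(P_n)$. Two equilibria are \emph{equivalent} if their vectors $Y$ have the same law. An equilibrium is \emph{path-independent} if it is a Borel function of the terminal stock prices, or equivalently of $W_T$.
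\end{definition}

Equivalent equilibria give every agent the same expected utility $\E\ln Y_i-\E\ln Z_T$. By Lemma~\ref{lem:structure}, the vector $Y$ of an equilibrium takes finitely many values, and every $\F_T$-measurable vector with the same law yields an equilibrium again.

A terminal wealth determines its strategy. Indeed, if $X_i(t)$ is a nonnegative self-financing wealth process which leads from $x_0^i$ to $X_i$, then $Y_i(t):=Z_tX_i(t)$ is a supermartingale with constant mean. Hence
\[
Y_i(t)=\E[Y_i\mid\F_t]=x_0^i+\int_0^tH_i(s)^\top dW_s
\]
for a unique process $H_i$. By It\^o's formula, the fractions of wealth held in the stocks are
\begin{equation}\label{eq:xi}
\xi_i(t)=(\sigma\sigma^\top)^{-1}\mu+(\sigma^\top)^{-1}\frac{H_i(t)}{Y_i(t)} .
\end{equation}
The first term is the Merton portfolio, and $H_i$ describes the position on top of it.

In an equilibrium let $0<a_i\le b_i$ be the smallest and the largest value of $Y_i$. We say that agent $i$ \emph{gambles} if $a_i<b_i$. Otherwise she holds the Merton portfolio.

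\begin{definition}
The \emph{peak leverage} of agent $i$ and, if she gambles, her \emph{peak position} are
\[
\Lambda_i:=\esssup_{0\le t\le T}|\xi_i(t)|,\qquad V_i:=\esssup_{0\le t\le T}\frac{|H_i(t)|}{b_i-a_i}.
\]
The suprema are taken pathwise with respect to Lebesgue measure. We set $V_i:=0$ for the other agents, $\Lambda:=\max_i\Lambda_i$ and $V:=\max_iV_i$.
\end{definition}

Since $a_i\le Y_i(t)\le b_i$, formula \eqref{eq:xi} gives
\begin{equation}\label{eq:compare}
V\le C(\Lambda+1),\qquad\Lambda\le C(V+1),
\end{equation}
with a constant $C$ which depends only on the market and on the law of $Y$.

We abbreviate $\kappa:=\pi^2/2$. By $\Psi$ we denote the set of nondecreasing, unbounded functions $\psi:(0,\infty)\to[0,\infty)$ with
\begin{equation}\label{eq:Psi}
\int_0^\infty\frac{\psi(r)}{r^3}\,dr\le\frac{\pi^2T}{4}=\frac{\kappa T}2 .
\end{equation}
Further, $\varphi$ and $\Phi$ are the standard normal density and distribution function, $I:=\varphi\circ\Phi^{-1}$, and $g_t$ is the density of $W_t$. The \emph{Gaussian perimeter} of a Borel set $E\subset\R^d$ of locally finite perimeter is $\Per(E):=\int_{\partial^*E}g_1\,d\mathcal H^{d-1}$, where $\partial^*E$ is the reduced boundary. For other sets $\Per(E):=\infty$. The Gaussian isoperimetric inequality of \cite{ST} and \cite{Borell} states that $\Per(E)\ge I(\alpha)$ if $E$ has standard Gaussian measure $\alpha$.

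\section{Two agent case}\label{sec:two}
\subsection{Logarithmic utility}
Let $n=2$, $\alpha:=\alpha_2\in(0,1)$ and $b:=\beta_{21}x_0^1$. We consider the case $\alpha b<x_0^2<b$, in which agent 2 has to gamble and can afford it, and put $a:=(x_0^2-\alpha b)/(1-\alpha)$. By Theorem~3.3\,c) of \cite{BG}, the Nash equilibria are
\begin{equation}\label{eq:two}
X_1^*=\frac{x_0^1}{Z_T},\qquad X_2^*=\frac{a+(b-a)\1_A}{Z_T},\qquad A\in\F_T,\quad\PP(A)=\alpha .
\end{equation}

\begin{theorem}[Logarithmic utility]\label{thm:two}
The equilibria \eqref{eq:two} have the following properties.
\begin{itemize}
\item[a)] For every choice of $A$,
\begin{equation}\label{eq:lower}
\int_0^\infty\ln^+\Big(\frac{\sin(\pi\alpha)}{\PP(V>r)}\Big)\frac{dr}{r^3}\le\frac{\pi^2T}{4}.
\end{equation}
\item[b)] For every $\psi\in\Psi$ there is a choice of $A$ such that
\[
\PP(V>r)\le\frac4\pi e^{-\psi(r)}\quad\text{for all }r>0.
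\]
\item[c)] If $A=\{W_T/\sqrt T\in E\}$ for a Borel set $E$, then $r\,\PP(V>r)$ is nondecreasing and
\[
\lim_{r\to\infty}r\,\PP(V>r)=\frac{\Per(E)}{\sqrt T}\ge\frac{I(\alpha)}{\sqrt T}.
\]
If $E$ is a half-space, then $\PP(V>r)=\min\{1,I(\alpha)/(r\sqrt T)\}$.
\end{itemize}
\end{theorem}

\begin{proof}
a) We prove more. Let $p$ be any continuous martingale on $[0,T]$, in a filtration satisfying the usual conditions, with
\begin{equation}\label{eq:win}
p_0=\alpha,\qquad p_T\in\{0,1\},\qquad d\langle p\rangle_t=\eta_t^2\,dt,\quad\eta\ge0 .
\end{equation}
We show \eqref{eq:lower} for $V=\esssup_t\eta_t$. The claim is the case $p_t=\PP(A\mid\F_t)$.

The stopping times
\[
\rho_r:=\inf\Big\{t:\int_0^t\1_{\{\eta_s>r\}}ds>0\Big\}\wedge T
\]
are nondecreasing in $r$. We have $\{\rho_r<T\}=\{V>r\}$, and $\eta\le r$ almost everywhere on $[0,\rho_r]$. Hence, on every path,
\begin{equation}\label{eq:budget}
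\int_0^\infty\langle p\rangle_{\rho_r}\frac{dr}{r^3}\le\int_0^T\int_0^\infty\eta_t^2\1_{\{\eta_t\le r\}}\frac{dr}{r^3}\,dt\le\frac T2 .
\end{equation}
By It\^o's formula,
\begin{equation}\label{eq:M}
M_t:=\frac{\sin(\pi p_t)}{\sin(\pi\alpha)}\,e^{\kappa\langle p\rangle_t}
\end{equation}
is a nonnegative local martingale. Fix $R>0$. Since $M$ is bounded on $[0,\rho_R]$, the formula $d\QQ=M_{\rho_R}d\PP$ defines a probability measure. Let $r\le R$. Using $\sin(\pi p_T)=0$, optional stopping and Jensen's inequality, we obtain
\begin{align*}
\PP(V>r)&\ge\E\sin(\pi p_{\rho_r})=\sin(\pi\alpha)\,\E\big[M_{\rho_r}e^{-\kappa\langle p\rangle_{\rho_r}}\big]\\
&=\sin(\pi\alpha)\,\E_\QQ\big[e^{-\kappa\langle p\rangle_{\rho_r}}\big]\ge\sin(\pi\alpha)\exp\big(-\kappa\,\E_\QQ\langle p\rangle_{\rho_r}\big).
\end{align*}
So the logarithm in \eqref{eq:lower} is at most $\kappa\,\E_\QQ\langle p\rangle_{\rho_r}$, with the same $\QQ$ for all $r\le R$. By \eqref{eq:budget}, the integral over $(0,R)$ is at most $\kappa T/2$. Now let $R\to\infty$.

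b) We first turn $\psi$ into a clock. We may assume that $\psi$ is right-continuous, because its right-continuous version is at least as large and has the same integral. By \eqref{eq:Psi} we have $\psi(0+)=0$. By Fubini's theorem, the measure $\chi(dr):=d\psi(r)/(\kappa r^2)$ on $(0,\infty)$ has total mass
\[
T':=\frac2\kappa\int_0^\infty\frac{\psi(r)}{r^3}\,dr\le T .
\]
Let $v(t):=\inf\{r:\chi((0,r])\ge t\}$ for $0<t<T'$. This function is positive, finite and nondecreasing, and it maps Lebesgue measure to $\chi$. Thus $\int_0^{T'}v^2\1_{\{v\le r\}}dt=\psi(r)/\kappa$. For the clock $s(t):=\int_0^tv(u)^2du$ this means that
\begin{equation}\label{eq:clock}
v(t)>r\quad\Longrightarrow\quad s(t)\ge\psi(r)/\kappa .
\end{equation}
Since $\psi$ is unbounded, $s$ maps $[0,T')$ onto $[0,\infty)$. We set $s(t):=\infty$ for $t\ge T'$. The equation
\begin{equation}\label{eq:B}
B_{s(t)}=\int_0^tv(u)\,dW_u^1,\qquad t<T',
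\end{equation}
defines a Brownian motion $(B_s)_{s\ge0}$.

Let $\tau$ be the exit time of $\alpha+B$ from $(0,1)$ and $A:=\{\alpha+B_\tau=1\}$. Then $p_t:=\alpha+B_{s(t)\wedge\tau}$ is a bounded martingale with $p_T=\1_A$, so $\PP(A)=\alpha$. Its volatility is $v(t)$ while $s(t)<\tau$, and zero afterwards. By \eqref{eq:clock} and Lemma~\ref{lem:exit},
\[
\PP(V>r)\le\PP\big(\tau>\psi(r)/\kappa\big)\le\frac4\pi e^{-\psi(r)} .
\]

c) The first statement follows from Lemma~\ref{lem:perimeter} and the isoperimetric inequality. If $A=\{\nu^\top W_T+w\ge0\}$ with $|\nu|=1$, then $\PP(A\mid\F_t)=\Phi(u_t)$ has the integrand
\begin{equation}\label{eq:half}
h_t=\frac{\varphi(u_t)}{\sqrt{T-t}}\,\nu,\qquad u_t:=\frac{\nu^\top W_t+w}{\sqrt{T-t}} .
\end{equation}
Here $|h_t|=\nu^\top h_t$ is itself a martingale on $[0,T)$. Thus \eqref{eq:maximal} gives $r\,\PP(V>r)=|h_0|=I(\alpha)/\sqrt T$ for $r\ge|h_0|$. For smaller $r$ the probability is one.
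\end{proof}

\begin{remark}\label{rem:two}
\begin{itemize}
\item[a)] Part a) says that $\PP(V>r)\ge\sin(\pi\alpha)e^{-\psi(r)}$ for some nondecreasing $\psi\ge0$ which satisfies \eqref{eq:Psi}. So parts a) and b) match at all levels up to the factors $\sin(\pi\alpha)$ and $4/\pi$. If $\psi$ vanishes on $(0,R)$, these factors affect the integral only by $O(R^{-2})$. Hence the constant $\pi^2T/4$ can neither be lowered in a) nor raised in b).
\item[b)] The sets $\{c_1<Z_T<c_2\}$, for which \cite{BG} compute the strategy, fall under part c). All of them give $\E\Lambda=\infty$. The set $\{Z_T\le z\}$, which is singled out in their Remark~3.4 for its expected wealth, is a half-space. It has the smallest tail constant among the path-independent choices.
\item[c)] There is also a sharp version for the peak tracking error $\esssup_t|\sigma^\top\xi_2(t)-\theta|$, which is the peak of $|H_2(t)|/Y_2(t)$. Put $\ell:=\ln(b/a)$ and $\tilde\kappa:=\frac18+\frac{\pi^2}{2\ell^2}$. The function $f(y):=\sqrt{y/b}\,\sin(\pi\ln(y/a)/\ell)$ maps $[a,b]$ into $[0,1]$, vanishes at both ends and solves $\frac12y^2f''=-\tilde\kappa f$. By Girsanov's theorem and Lemma~\ref{lem:exit}, the process $x_0^2e^{B_s-s/2}$ stays in $(a,b)$ up to time $s$ with probability at most $\frac4\pi\sqrt{x_0^2/a}\,e^{-\tilde\kappa s}$. Use $f$ in place of the sine, and this process in place of $\alpha+B$. The proof then gives a) and b) for the peak tracking error, with $\pi^2T/4$, $\sin(\pi\alpha)$ and $4/\pi$ replaced by $\tilde\kappa T/2$, $f(x_0^2)$ and $\frac4\pi\sqrt{x_0^2/a}$.
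\end{itemize}
\end{remark}

\subsection{The cost of a position limit}
By Theorem~\ref{thm:two}\,a), none of the equilibria \eqref{eq:two} has a bounded position. Suppose now that agent 2 has to obey the limit $|H_2|\le(b-a)r$, while agent 1 keeps $X_1^*$. Let
\[
\varepsilon(r):=\inf\big(\E\ln X_2^*-\E\ln X_2\big),
\]
where the infimum runs over all $X_2$ which obey the limit and satisfy the constraints of $(P_2)$ against $X_1^*$, and $\inf\emptyset=\infty$. The form of $X_2$ is not restricted here.

\begin{theorem}\label{thm:cost}
In the setting of \eqref{eq:two} there is a constant $K$ such that, for all sufficiently large $r$,
\[
\frac{(b-a)^2\sin^2(\pi\alpha)}{16\pi b^2}\,e^{-\pi^2r^2T/2}\le\varepsilon(r)\le Ke^{-\pi^2r^2T/2}.
\]
\end{theorem}

\begin{proof}
Let $S:=r^2T$, $D(y):=y/a-1-\ln(y/a)$ and $p_t:=(Y_2(t)-a)/(b-a)$. The budget constraint gives
\begin{equation}\label{eq:loss}
\E\ln X_2^*-\E\ln X_2=\E D(Y_2)-\alpha D(b).
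\end{equation}
The function $D$ is nonnegative, decreasing on $(0,a]$ and increasing on $[a,\infty)$. On $[a,b]$ it satisfies $D(y)\ge(y-a)^2/(2b^2)$. Since $\PP(Y_2\ge b)\ge\alpha$, the loss \eqref{eq:loss} is at least
\begin{equation}\label{eq:loss2}
\E\big[D(Y_2)\1_{\{a<Y_2<b\}}\big]\ge\frac{(b-a)^2}{2\pi^2b^2}\,\E\big[\sin^2(\pi p_T)\1_{\{0<p_T<1\}}\big].
\end{equation}
Let $\rho$ be the minimum of $T$ and the exit time of $p$ from $(0,1)$. The process \eqref{eq:M} is a bounded martingale up to $\rho$. So $\E M_\rho=1$, and the Cauchy--Schwarz inequality yields
\[
\sin^2(\pi\alpha)\le\E\big[\sin^2(\pi p_T)\1_{\{0<p_T<1\}}\big]\;\E e^{2\kappa\langle p\rangle_\rho}.
\]
By the Dambis--Dubins--Schwarz theorem, $\langle p\rangle_\rho\le\tau\wedge S$, where $\tau$ is the exit time of a Brownian motion from $(0,1)$. By Lemma~\ref{lem:exit},
\[
\E e^{2\kappa(\tau\wedge S)}=1+\int_0^S2\kappa e^{2\kappa s}\PP(\tau>s)\,ds\le\frac8\pi e^{\kappa S}.
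\]
Together with \eqref{eq:loss2} this proves the lower bound.

For the upper bound put $\delta:=4e^{-\kappa S}/(1-\alpha)$. Let $p$ be $\alpha+rW^1$, stopped when it leaves $(-\delta,1)$, and let $Y_2:=a+(b-a)p_T$. For large $r$ we have $\delta\le1$ and $Y_2\ge a/2$. Since $\delta S\to0$, Lemma~\ref{lem:exit} shows that for large $r$ the process is still running at time $T$ with probability at most $2e^{-\kappa S}$. Without the deadline it would end at $1$ with probability $(\alpha+\delta)/(1+\delta)$, which lies between $\alpha+2e^{-\kappa S}$ and $\alpha+\delta$. Hence $\PP(Y_2=b)\ge\alpha$, and the loss \eqref{eq:loss} is at most
\[
D\big(a-(b-a)\delta\big)+D(b)\big(\delta+2e^{-\kappa S}\big)=O(e^{-\kappa S}).\qedhere
\]
\end{proof}

In the last construction $Y_2\le b$, so $X_1^*$ remains feasible and optimal for agent 1. Thus a limit of order $\sqrt{\ln(1/\varepsilon)}$ is enough for an $\varepsilon$-Nash equilibrium.

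\subsection{Power utility}
Now let both agents have the utility $x^{1-\gamma}/(1-\gamma)$ with $\gamma>0$, $\gamma\ne1$. Assume that $\beta_{12}\beta_{21}<1$, $0<\alpha_2<1$ and $x_0^2<\beta_{21}x_0^1$, and that $x_0^2$ exceeds the least capital needed to meet the constraint against the Merton wealth of agent 1. Theorem~3.6 of \cite{BG} states that the equilibrium is then unique and has the form
\begin{equation}\label{eq:power}
X_1^*=\frac{x_0^1Z_T^{-1/\gamma}}{\E[Z_T^{1-1/\gamma}]},\qquad X_2^*=X_1^*\big(a+(b-a)\1_A\big).
\end{equation}
Here $0<a<b$ are constants, and $A$ is $\{Z_T\le z\}$ or $\{Z_T\ge z\}$ for some $z>0$. So there is nothing to select, and the heavy tail remains.

\begin{theorem}[Power utility]\label{thm:power}
For the equilibrium \eqref{eq:power} there are constants $0<c\le K$ such that $c/r\le\PP(\Lambda_2>r)\le K/r$ for all sufficiently large $r$.
\end{theorem}

\begin{proof}
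Let $\vartheta:=(1/\gamma-1)\theta$. The process $Y_1(t)/x_0^1=\exp(\vartheta^\top W_t-\frac12|\vartheta|^2t)$ is the density of a measure $\QQ$ under which $\tilde W_t:=W_t-\vartheta t$ is a Brownian motion. We have $A=\{\nu^\top\tilde W_T+w\ge0\}$ with $\nu=\pm\theta/|\theta|$. The integrand $h$ of $p_t:=\QQ(A\mid\F_t)$ is given by \eqref{eq:half} with $\tilde W$ in place of $W$. Bayes' formula gives $Y_2(t)=Y_1(t)(a+(b-a)p_t)$, and therefore
\[
\frac{H_2(t)}{Y_2(t)}=\vartheta+\frac{(b-a)h_t}{a+(b-a)p_t}.
\]
By \eqref{eq:xi} it suffices to prove the claim for $\sup_t|h_t|$.

Let $r\ge|h_0|$, and let $\rho_r$ be the first time at which $|h|$ exceeds $r$. As in Theorem~\ref{thm:two}\,c), we have $\QQ(\rho_r<T)=|h_0|/r$. On $\{\rho_r<T\}$, formula \eqref{eq:half} shows that
\[
|\nu^\top\tilde W_{\rho_r}+w|=\frac{|u_{\rho_r}|\varphi(u_{\rho_r})}{r}\le\frac1{|h_0|}.
\]
Since $\vartheta$ is a multiple of $\nu$, the density $Y_1(\rho_r)/x_0^1$ lies on this event between two positive constants which do not depend on $r$. So $\PP(\rho_r<T)$ is of order $1/r$ as well.
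\end{proof}

\section{Multi agent case}\label{sec:multi}
We return to logarithmic utility and allow any number of agents. The gambles now have to be arranged jointly, because the law of the whole vector $Y$ must be preserved.

\subsection{Assume that the constraints are met on disjoint sets}
Consider an equilibrium with $k\ge1$ gambling agents, labelled $1,\dots,k$, such that
\begin{equation}\label{eq:disjoint}
X_i^*=\frac{a_i+(b_i-a_i)\1_{A_i}}{Z_T},\qquad\PP(A_i)=\alpha_i,\qquad A_i\cap A_j=\emptyset\quad(i\ne j),
\end{equation}
for $i,j\le k$. This is the form obtained in Theorem~4.2 of \cite{BG} for $\alpha_1+\dots+\alpha_n\le1$. Every equivalent equilibrium has this form, too. We write $A_0$ for the complement of $A_1\cup\dots\cup A_k$, and $q\in\{k,k+1\}$ for the number of sets among $A_0,\dots,A_k$ with positive probability.

\begin{theorem}\label{thm:disjoint}
Let an equilibrium of the form \eqref{eq:disjoint} be given.
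\begin{itemize}
\item[a)] For each $i\le k$, inequality \eqref{eq:lower} holds with $V_i$ and $\alpha_i$ in place of $V$ and $\alpha$.
\item[b)] For every $\psi\in\Psi$ there is an equivalent equilibrium such that
\begin{equation}\label{eq:upper}
\PP(V>r)\le12\,e^{-\psi(r)}\quad\text{for all }r>0 .
\end{equation}
\item[c)] If $A_j=\{W_T/\sqrt T\in E_j\}$ for a Borel partition $E_0,\dots,E_k$ of $\R^d$, then
\[
\lim_{r\to\infty}r\,\PP(V>r)=\frac1{2\sqrt T}\sum_{j=0}^k\Per(E_j).
\]
Suppose that $q\le d+1$. Then this limit is minimal among the equivalent path-independent equilibria if and only if the partition consists, up to null sets, of the Voronoi cells of $q$ equidistant points.
\end{itemize}
\end{theorem}

\begin{proof}
a) The martingale $\PP(A_i\mid\F_t)$ satisfies \eqref{eq:win} with $\alpha=\alpha_i$.

b) We only use that $Y$ takes finitely many values $y^1,\dots,y^m$, $m\ge2$. Give the value $y^c$ the initial mass $w_c(0):=\PP(Y=y^c)$. Let $v$, $s$ and $B$ be as in \eqref{eq:clock} and \eqref{eq:B}. We let the values play a tournament driven by $B$. When $j\ge2$ values of positive mass are left, choose two of them with the smallest masses, say $c$ and $c'$, breaking ties by the index. Let
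\[
dw_c=dB,\qquad dw_{c'}=-dB
\]
until one of these two masses is zero, and keep the other masses fixed. Denote the duration of this round by $\tau_j$. At time $\tau:=\tau_m+\dots+\tau_2$ a single value has mass one.

The two smallest of $j$ masses with total one add up to at most $2/j$. So, given the past, $\tau_j$ is the exit time of a Brownian motion from an interval of length at most $2/j$. We apply Lemma~\ref{lem:exit}\,a) to the last round and Lemma~\ref{lem:exit}\,b) to the earlier ones. This gives, for $z\ge0$,
\[
\PP(\tau>z)\le\frac4\pi e^{-\kappa z}\,\E e^{\kappa(\tau-\tau_2)}\le\frac4\pi e^{-\kappa z}\prod_{j=3}^\infty\frac1{\cos(\pi/j)}\le12\,e^{-\kappa z}.
\]
For the last step note that $\prod_{j=3}^6\cos(\pi/j)>0.247$, that $-\ln\cos x\le0.52\,x^2$ on $[0,\pi/7]$, and that $\sum_{j\ge7}j^{-2}\le2/13$. Hence the infinite product is less than $9$.

Each $w_c$ is a bounded martingale, so $y^c$ wins with probability $w_c(0)$. The winning value $Y'$ is $\F_T$-measurable and has the law of $Y$. By Lemma~\ref{lem:structure}, $Y'/Z_T$ is an equilibrium. Moreover,
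\[
\E[Y_i'\mid\F_t]=\sum_{c=1}^my_i^c\,w_c\big(s(t)\wedge\tau\big).
\]
While $c$ plays against $c'$, we therefore have $|H_i(t)|=|y_i^c-y_i^{c'}|\,v(t)\le(b_i-a_i)v(t)$ for all $i$. After the tournament $H_i=0$. By \eqref{eq:clock}, the event $\{V>r\}$ is contained in $\{\tau>\psi(r)/\kappa\}$, and \eqref{eq:upper} follows.

c) The formula is Lemma~\ref{lem:perimeter}\,b). By Lemma~\ref{lem:structure}, every partition with the same Gaussian measures gives an equivalent equilibrium. The last statement is therefore the Gaussian multi-bubble theorem of \cite{MN}. It says that for $2\le q\le d+1$, among the partitions of $\R^d$ into $q$ cells of prescribed positive Gaussian measures, the total Gaussian perimeter is minimized by the Voronoi cells of $q$ equidistant points and, up to null sets, only by these.
\end{proof}

\begin{remark}
In part b) the vector $Y$ depends on $W^1$ only, so one stock is enough, and the bound does not depend on the number of agents. For path-independent equilibria the number of agents matters. If $\alpha_1=\dots=\alpha_k=1/k$, the limit in c) is at least $kI(1/k)/(2\sqrt T)\sim\sqrt{\ln k/(2T)}$, however many stocks are traded.
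\end{remark}

\subsection{Assume that the alphas are arbitrary}
We now allow any $\alpha_i\in[0,1)$ and make no assumption on the form of the equilibrium. In particular, the sum of the $\alpha_i$ may exceed one.

\begin{theorem}\label{thm:general}
Let a Nash equilibrium of $(P_n)$ be given in which some agent gambles.
\begin{itemize}
\item[a)] Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing. There is an equivalent equilibrium with $\E e^{\psi(\Lambda)}<\infty$ if and only if
\[
\int_1^\infty\frac{\psi(r)}{r^3}\,dr<\infty .
\]
\item[b)] If the equilibrium is path-independent, then $\liminf_{r\to\infty}r\,\PP(\Lambda>r)>0$. In particular $\E\Lambda=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Suppose that the integral is finite, and let $C$ be as in \eqref{eq:compare}. For a large integer $R$, the function $\psi_1(r):=(\psi(C(r+2))+r)\1_{\{r\ge R\}}$ belongs to $\Psi$. By Lemma~\ref{lem:structure}, $Y$ takes finitely many values. So the proof of Theorem~\ref{thm:disjoint}\,b) gives an equivalent equilibrium which satisfies \eqref{eq:upper} with $\psi_1$. For this equilibrium
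\[
\E e^{\psi(\Lambda)}\le e^{\psi(C(R+1))}+\sum_{j\ge R}e^{\psi(C(j+2))}\PP(V>j)\le e^{\psi(C(R+1))}+12\sum_{j\ge R}e^{-j}<\infty .
\]

Conversely, take an equilibrium with $\E e^{\psi(\Lambda)}<\infty$ in which agent $i$ gambles. Let $a<b$ be two neighbouring values of $Y_i$. Let $\rho$ be the first time at which $Y_i(t)=(a+b)/2$, and $\rho:=T$ if there is none. The continuous process $Y_i(t)$ starts at a constant and ends on each side of this level with positive probability. Hence $\PP(\rho<T)>0$. Since $Y_i\notin(a,b)$, on $\{\rho<T\}$ there is a first time $\rho'\in(\rho,T]$ at which the process is in $\{a,b\}$. Under $\PP':=\PP(\,\cdot\mid\rho<T)$, the process
\[
p_t:=\frac{Y_i\big((t\vee\rho)\wedge\rho'\big)-a}{b-a}
\]
is a martingale in the filtration $(\F_{t\vee\rho})$ and satisfies \eqref{eq:win} with $\alpha=1/2$. By \eqref{eq:compare}, its peak volatility $V'$ is at most $C'(\Lambda+1)$ for a constant $C'$. Markov's inequality gives a constant $K$ with
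\[
\PP'(V'>r)\le Ke^{-\psi(r/C'-1)},\qquad r\ge C'.
\]
Inequality \eqref{eq:lower} was proved for all martingales which satisfy \eqref{eq:win}. It shows that $\int_{C'}^\infty\psi(r/C'-1)r^{-3}dr<\infty$, and the claim follows by a change of variables.

b) Apply Lemma~\ref{lem:perimeter}\,a) to the vector with the entries $Y_i/(b_i-a_i)$ of the gambling agents. It is not constant, so the limit of $r\,\PP(V>r)$ is positive. Now use \eqref{eq:compare}.
\end{proof}

\section{Numerical Example}\label{sec:num}
We use the two agent example of \cite{BG}, that is $d=1$, $T=4$, $\mu=0.03$, $\sigma=0.2$, $x_0^1=3$, $x_0^2=2$, $\alpha=0.2$ and $\beta_{21}=0.9$. Then $a=1.825$ and $b=2.7$. The largest distance between the fraction $\xi_2(t)$ and the Merton ratio $0.75$ lies between $1.62\,V$ and $2.40\,V$.

We compare the half-space $A=\{Z_T\le z\}$ with the construction from Theorem~\ref{thm:two}\,b) for the following speed $v$. It equals $1/2$ for two years, $1$ for one year, $2$ for half a year, and so on. Agent 2 returns to the Merton portfolio as soon as $Z_tX_2(t)$ reaches $a$ or $b$. With $\tau$ as in \eqref{eq:series} for $x=0.2$, this doubling rule gives $\PP(V>2^{j-1})=\PP(\tau>2^j-\frac12)$ for $j=0,1,\dots$. By the Dambis--Dubins--Schwarz theorem, every equilibrium satisfies $\PP(V>r)\ge\PP(\tau>r^2T)$. The rounded values of $\PP(V>r)$ are as follows.

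\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
 & $r=0.5$ & $r=1$ & $r=2$\\\hline
half-space & $0.28$ & $0.14$ & $0.07$\\
doubling rule & $0.063$ & $4.6\cdot10^{-4}$ & $2.4\cdot10^{-8}$\\
lower bound for the single level $r$ & $0.0054$ & $2.0\cdot10^{-9}$ & $3.8\cdot10^{-35}$
\end{tabular}
\end{center}

With the half-space, agent 2 holds almost four times her wealth or more in the stock at some time with probability at least $7\%$. The doubling rule makes such positions very rare and gives the same expected utility. In exchange it starts with a larger position, $0.5$ instead of $0.14$. By \eqref{eq:lower}, no single equilibrium stays within a constant factor of the last row for all $r$.

\section{Conclusion}\label{sec:con}
For logarithmic investors in a Black Scholes market, an equilibrium in which somebody gambles always needs unbounded leverage, and the peak leverage cannot even have a Gaussian tail. The much heavier tail of the known explicit strategies, however, comes from letting the terminal stock prices decide the gamble. It can be replaced by an almost Gaussian tail without any loss of expected utility, for any number of agents. In the two agent equilibrium for power utility this freedom is absent. For overlapping constraint sets we have obtained the integral test, but we have not determined the sharp constant which takes the place of $\pi^2T/4$.

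\section{Appendix}
\subsection{Equivalent equilibria}
The first step of the following proof is the best response of \citet[Lemma~7.2]{BG}. We derive it again because we need all optimizers, also when the benchmark has atoms.

\begin{lemma}\label{lem:structure}
Let $Y/Z_T$ be a Nash equilibrium of $(P_n)$. If $Y'$ is $\F_T$-measurable and has the law of $Y$, then $Y'/Z_T$ is a Nash equilibrium. Moreover, $Y$ takes at most $2^n$ values almost surely.
\end{lemma}

\begin{proof}
Let $L_i:=\sum_{j\ne i}\beta_{ij}Y_j$. Agent $i$ maximizes $\E\ln U$ over $U>0$ with $\E U=x_0^i$ and $\PP(U\ge L_i)\ge\alpha_i$. Put $c_i:=\inf\{u\ge0:\PP(L_i\le u)\ge\alpha_i\}<\infty$. If $c_i\le x_0^i$, the constant $\lambda_i:=x_0^i$ is feasible, and by Jensen's inequality it is the only optimizer.

Now let $c_i>x_0^i$. Choose $A$ with $\{L_i<c_i\}\subset A\subset\{L_i\le c_i\}$ and $\PP(A)=\alpha_i$. This set minimizes $\E[L_i\1_A]$ among the sets of probability $\alpha_i$. Since $Y_i>0$ is feasible and $\alpha_i<1$, we get $\E[L_i\1_A]<x_0^i$. So there is a unique $\lambda_i\in(0,x_0^i]$ for which $U^*:=\max\{L_i\1_A,\lambda_i\}$ has mean $x_0^i$. Let $D(y):=y/\lambda_i-1-\ln(y/\lambda_i)$. Under the budget constraint, the agent has to minimize
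\[
\E D(U)=\E\big[D(U)-D(c_i)\1_{\{U\ge L_i\}}\big]+D(c_i)\,\PP(U\ge L_i),
\]
where $D(c_i)>0$. The term in brackets is pointwise minimal if and only if
\begin{equation}\label{eq:BR}
U=L_i\ \text{ on }\{\lambda_i<L_i<c_i\},\qquad U\in\{\lambda_i,c_i\}\ \text{ on }\{L_i=c_i\},\qquad U=\lambda_i\ \text{ elsewhere}.
\end{equation}
The variable $U^*$ satisfies \eqref{eq:BR} and $\PP(U^*\ge L_i)=\alpha_i$. Hence a feasible $U$ is optimal if and only if it has these two properties. In both cases $c_i$ and $\lambda_i$ depend on $L_i$ only through its law. So feasibility and optimality are properties of the law of $(Y_i,L_i)$, which proves the first statement.

In both cases we also have $Y_i\ge\lambda_i$, and $Y_i>\lambda_i$ implies $Y_i=L_i$. Fix a set $J$ of agents such that the event $\Omega_J$ on which $\{i:Y_i>\lambda_i\}=J$ has positive probability. On this event $Y_i=\lambda_i$ for $i\notin J$, and
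\[
Y_i-\sum_{j\in J}\beta_{ij}Y_j=\sum_{j\notin J}\beta_{ij}\lambda_j,\qquad i\in J,
\]
where $\beta_{ii}:=0$. It suffices to show that this linear system is regular.

Otherwise the substochastic matrix $(\beta_{ij})_{i,j\in J}$ has the eigenvalue one. It then has a recurrent class, that is, an irreducible set $G\subset J$ with $\sum_{j\in G}\beta_{ij}=1$ for all $i\in G$. Let $\bar\lambda:=\max_{j\in G}\lambda_j$, and consider a state in which $\max_{j\in G}Y_j>\bar\lambda$. An agent $i\in G$ who attains this maximum has $Y_i=L_i$, so every $j$ with $\beta_{ij}>0$ attains it as well. By irreducibility,
\begin{equation}\label{eq:maxprinciple}
\max_{j\in G}Y_j>\bar\lambda\quad\Longrightarrow\quad Y_i=L_i>\bar\lambda\ \text{ for all }i\in G .
\end{equation}
Fix $i\in G$. The left side of \eqref{eq:maxprinciple} holds on $\Omega_J$. So agent $i$ is in the second case, and $c_i>\bar\lambda$ by \eqref{eq:BR}. The event $\{Y_i<L_i\}$ has probability $1-\alpha_i>0$. On this event $\max_{j\in G}Y_j\ge L_i\ge c_i>\bar\lambda$, which contradicts \eqref{eq:maxprinciple}.
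\end{proof}

\subsection{Exit times}
The following estimates are classical.

\begin{lemma}\label{lem:exit}
Let $\tau$ be the exit time from an interval of length $\ell$ of a Brownian motion which starts in this interval.
\begin{itemize}
\item[a)] $\PP(\tau>s)\le\frac4\pi e^{-\kappa s/\ell^2}$ for all $s\in\R$.
\item[b)] If $\ell<1$, then $\E e^{\kappa\tau}\le1/\cos(\pi\ell/2)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) We may assume that $s>0$ and, by scaling, that the interval is $(0,1)$. For the starting point $x$,
\begin{equation}\label{eq:series}
\PP(\tau>s)=\frac4\pi\sum_{j\text{ odd}}\frac{\sin(j\pi x)}{j}\,e^{-j^2\kappa s}.
\end{equation}
For $x=1/2$ the series alternates with decreasing terms, which gives the bound. A path from $1/2$ visits $x$ or $1-x$ before it exits, so $x=1/2$ is the worst case.

b) Centre the interval at zero and call the Brownian motion $B$. The process $\cos(\pi B_s)e^{\kappa s}$ is a martingale, and $\cos(\pi B_s)\ge\cos(\pi\ell/2)>0$ up to time $\tau$. Stop at $\tau\wedge s$ and let $s\to\infty$.
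\end{proof}

\subsection{Replicating path-independent wealths}
Let $f:\R^d\to\R^k$ be a Borel function with finitely many values, and write
\[
N_t:=\E\big[f(W_T/\sqrt T)\mid\F_t\big]=F(t,W_t)=N_0+\int_0^th_s\,dW_s .
\]
The matrix $h_t=\nabla F(t,W_t)$ is a continuous martingale on $[0,T)$, and it is bounded on $[0,t]$ for each $t<T$. Let $\|\cdot\|$ be the largest Euclidean norm of a row, and $V:=\sup_{t<T}\|h_t\|$.

\begin{lemma}\label{lem:perimeter}
\begin{itemize}
\item[a)] The function $r\,\PP(V>r)$ is nondecreasing, and its limit for $r\to\infty$ is $\Gamma:=\sup_{t<T}\E\|h_t\|\in[0,\infty]$.
\item[b)] If $f=(\1_{E_1},\dots,\1_{E_k})$ for a Borel partition $E_0,\dots,E_k$ of $\R^d$, then $\Gamma=\frac1{2\sqrt T}\sum_{j=0}^k\Per(E_j)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $r\ge\|h_0\|$ and $\rho_r:=\inf\{t<T:\|h_t\|>r\}\wedge T$. The bounded martingale $h_{t\wedge\rho_r}$ converges as $t\uparrow T$. On $\{\rho_r<T\}=\{V>r\}$ its limit has norm $r$. We show that the limit is zero on $\{\rho_r=T\}$.

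Fix a row $i$, and let $G_t$ be the $i$th row of $h_t\1_{\{t<\rho_r\}}$. It converges boundedly to some $G_T$. The vector $\zeta_t:=(W_T-W_t)/\sqrt{T-t}$ is standard normal and independent of $\F_t$. By the It\^o isometry,
\[
\frac1{\sqrt{T-t}}\int_t^TG_s\,dW_s-G_t\zeta_t\to0\quad\text{in }L^2 .
\]
Let $y$ be a value of $f_i$ and $\Omega_y:=\{\rho_r=T,\ N_T^i=y\}$. On $\Omega_y$ the first term equals the $\F_t$-measurable variable $m_t:=(y-N_t^i)/\sqrt{T-t}$. Hence
\[
\E\big[(|G_t\zeta_t-m_t|\wedge1)\,\1_{\Omega_y}\big]\to0 .
\]
Since $\PP(\Omega_y\mid\F_t)\to\1_{\Omega_y}$ in $L^1$, we may replace the indicator by $\PP(\Omega_y\mid\F_t)$. Among intervals of a given length, a centred normal law gives the largest mass to the centred one. Therefore
\[
\E\big[|G_t\zeta_t-m_t|\wedge1\mid\F_t\big]\ge\omega(|G_t|),\qquad\omega(u):=\int_\R(u|z|\wedge1)\varphi(z)\,dz .
\]
The function $\omega$ is bounded, continuous and positive on $(0,\infty)$. Letting $t\uparrow T$ gives $\E[\omega(|G_T|)\1_{\Omega_y}]=0$, so $G_T=0$ on $\Omega_y$. There are finitely many $i$ and $y$, and thus the limit vanishes on $\{\rho_r=T\}$. By bounded convergence,
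\begin{equation}\label{eq:maximal}
r\,\PP(V>r)=\lim_{t\uparrow T}\E\|h_{t\wedge\rho_r}\|,\qquad r\ge\|h_0\| .
\end{equation}
As $\|h\|$ is a submartingale, the expectation on the right is nondecreasing in $t$ and in $r$, and it is at least $\|h_0\|$. For fixed $t$ and large $r$ it equals $\E\|h_t\|$. For $r<\|h_0\|$ we have $r\,\PP(V>r)=r$. This proves a).

b) By scaling we may take $T=1$. Let $P:=\frac12\sum_j\Per(E_j)$ and $f_t:=f*g_{1-t}$. Then
\[
\Gamma=\lim_{t\uparrow1}\int_{\R^d}\|\nabla f_t\|\,g_t\,dx .
\]
If $f$ has locally bounded variation, all $E_j$ have locally finite perimeter. In this case $\mathcal H^{d-1}$-almost every point of $\bigcup_j\partial^*E_j$ lies in exactly two of the reduced boundaries, with opposite normals \citep[Section~4.4]{AFP}. So
\[
Df=\sum_{0\le i<j\le k}(e_i-e_j)\nu_i^\top\;\mathcal H^{d-1}|_{\partial^*E_i\cap\partial^*E_j},
\]
where $\nu_i$ is the inner unit normal of $E_i$, $e_1,\dots,e_k$ are the unit vectors, and $e_0:=0$. Each matrix $(e_i-e_j)\nu_i^\top$ has norm one. Thus the variation measure of $Df$ with respect to $\|\cdot\|$ satisfies $\int g_1\,d\|Df\|=P$.

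If $P<\infty$, then $\nabla f_t=g_{1-t}*Df$ for $0<t<1$. The triangle inequality and $g_t*g_{1-t}=g_1$ give $\Gamma\le P$. Conversely, let $\Gamma<\infty$. As $t\uparrow1$, we have $f_t\to f$ in $L^1_{\rm loc}$, the gradients are bounded in $L^1_{\rm loc}$, and $g_t\to g_1$ locally uniformly. Hence $f$ has locally bounded variation, and the measures $g_t\nabla f_t\,dx$ converge locally weakly to $g_1Df$. The total variation is lower semicontinuous under this convergence, so $P\le\Gamma$.
\end{proof}

\end{document}
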